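# THE NUMBER OF MULTIPLIERS NEEDED TO DECOMPOSE A CONVEX PROGRAM EXACTLY

Claude

*Autonomous unpublished manuscript*

The ordinary Lagrangian of a separable convex program is separable, but its minimizers need not solve the program. Those of the penalty Lagrangian do, for suitable multipliers, but separability is lost. We determine how many multipliers are needed to have both properties, for strictly feasible programs with $N\ge2$ compact blocks and $m$ linking inequalities. The Lagrangian may be any fixed semialgebraic (or o-minimally definable) formula in the block variables, the block function values and the multipliers. If it is real-valued, the least number is $Nm$. If it has $m+1$ components, minimized lexicographically, and $N\ge m$, the least number is $\frac12m(m+1)+1$, independently of $N$. The exact value is found for every number of components. No definable decentralized rule improves on the lexicographic count, and such a rule needs $Nm$ multipliers if its resource demands are continuous in the data and the multipliers.

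## 1. Introduction

Decomposition by prices is concerned with convex problems of the form

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize }\ \sum_{j=1}^N f_{0j}(x_j)\quad\text{over } x_j\in X_j,\quad j=1,\dots,N,\\
&\text{subject to }\ \sum_{j=1}^N f_{ij}(x_j)\le b_i,\quad i=1,\dots,m .
\end{aligned}
$$

Once $m$ multipliers $y_i\ge 0$ are given, the ordinary Lagrangian can be minimized one block at a time. Without strict convexity, however, the point so obtained may be infeasible even when $y$ is a Kuhn–Tucker vector. Rockafellar [16, Theorem 3.5] removed this defect by means of the penalty Lagrangian, which up to terms free of $x$ is

$$
\sum_j f_{0j}(x_j)+\frac1{4r}\sum_{i=1}^m\theta\Big(y_i+2r\Big[\sum_j f_{ij}(x_j)-b_i\Big]\Big)^2, \tag{1.1}
$$

where $r>0$ and $\theta(t)=\max\{0,t\}$. At a Kuhn–Tucker vector, every minimizer of (1.1) solves (P). But the squares tie the blocks together, so the use in decomposition for which [16] credits the ordinary Lagrangian is lost.

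Both properties can be had by giving each block a penalty Lagrangian of its own:

$$
\sum_j\Big[f_{0j}(x_j)+\frac1{4r}\sum_{i=1}^m\theta\big(w_{ij}+2rf_{ij}(x_j)\big)^2\Big]. \tag{1.2}
$$

Subproblems of this kind, with or without a proximal term, occur in the methods of Spingarn [18] and Fukushima [8]. They require $Nm$ multipliers in place of $m$. We ask whether a better formula could avoid this increase.

The failure of prices alone was pointed out for linear programs by Baumol and Fabian [1]. Early remedies include the preemptive goals of Charnes, Clower and Kortanek [4] and the price schedules of Jennergren [9]. For linear programs $m+1$ parameters are in fact enough, because a small quadratic perturbation selects an optimal solution (Mangasarian and Meyer [11]). In the general convex case such a perturbation gives only approximate solutions. Cummings et al. [6] use it to coordinate (P) approximately by a message of $m$ numbers. They contrast this with a lower bound of Calsamiglia [3], for an exact model of an exchange economy, which grows with the number of agents.

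In another direction, Ryu [17] and Malitsky and Tam [10] show that splitting methods built from linear operations and one resolvent of each of $N$ operators must store $N-1$ copies of the variable. That is a statement about iterations of a prescribed form, and it leaves open what a nonlinear change in the Lagrangian might achieve.

We show that (1.2) cannot be improved among real-valued Lagrangians satisfying a mild definability condition. Nevertheless, exact solutions can be obtained with a number of multipliers independent of $N$, if each block minimizes $m+1$ convex functions in order of priority. Fewer than $m+1$ will not do. Section 2 states the full relation between the two numbers. Section 3 gives the construction, and Sections 4 and 5 the lower bounds.

## 2. Separable Lagrangians

Fix $N\ge2$ and $m\ge1$. Put $n=m+1$, and number the coordinates of $\mathbf R^n$ from $0$ to $m$. A *block* is a pair $B=(X,F)$, where $X$ is a nonempty compact convex subset of a Euclidean space and $F=(f_0,\dots,f_m):X\to\mathbf R^n$ has continuous convex components. A problem (P) consists of blocks $B_1,\dots,B_N$ and a vector $b$. It is *strictly feasible* if some $x\in X_1\times\dots\times X_N$ satisfies all $m$ inequalities strictly.

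Multipliers cannot be counted without some regularity, since a space-filling curve would turn (1.2) into a formula with one parameter. We therefore work with sets and maps *definable* in a fixed o-minimal expansion of the real field. The reader may take this to mean "semialgebraic". The wider notion also admits exponentials and logarithms [19]. We use the following facts [7, Chapters 1, 3, 4, 7].

(D1) A set described in terms of definable sets by finitely many logical operations and real quantifiers is definable.

(D2) Let $\pi:S\to S'$ be definable. If $\pi$ is onto, then $\dim S'\le\dim S$. If all fibers have dimension at most $e$, then $\dim S\le\dim S'+e$. Dimensions add under products, and a finite union has the largest of the dimensions of its parts.

(D3) A definable set is a finite union of connected $C^1$ manifolds. Hence it is a countable union of compact sets, and if infinite it contains a nonconstant $C^1$ arc.

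Inequalities $\le$ between vectors are componentwise. The lexicographic order is written $\preceq$, and minimization of a vector-valued function always refers to it. Thus the first component is minimized, ties are broken by the second, and so on.

A *separable Lagrangian with $k$ levels* is an expression

$$
L(x,w)=\sum_{j=1}^N\phi_j\big(x_j,F_j(x_j),w\big),\qquad w\in W, \tag{2.1}
$$

where $W$ is a definable set and, for each block dimension $\nu$, the map $\phi_j:\mathbf R^\nu\times\mathbf R^n\times W\to\mathbf R^k$ is definable. Its *number of multipliers* is $\dim W$. A point $x$ minimizes $L(\cdot,w)$ over $X_1\times\dots\times X_N$ if and only if each $x_j$ minimizes its own term over $X_j$.

The set $W$ and the maps $\phi_j$ are chosen before the problem is given. Everything adjusted to the problem is therefore counted in $w$, including variable penalty parameters, proximal centers, and any information about $b$. No convexity or continuity is required of $\phi_j$.

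We say that $w$ *recovers* (P) if $L(\cdot,w)$ has a minimizer and all its minimizers are optimal for (P). We call $L$ *exact* if every strictly feasible (P) is recovered by some $w\in W$. One cannot also ask, as in [16, Theorem 3.5], that every optimal solution be a minimizer, because the optimal set is not in general a product. We do not require $w$ to solve any particular dual problem.

Throughout, let

$$
p=\min\{N,n\},\qquad \sigma_k=\sum_{t=1}^k(n-t)=k(n-k)+\tfrac12k(k-1).
$$

For $k\le n$, the number $\sigma_k$ is the dimension of the manifold of orthonormal $k$-tuples in $\mathbf R^n$.

**Theorem 2.1.** *The least number of multipliers of an exact separable Lagrangian with $k$ levels is*

$$
d_k=\begin{cases}\sigma_k+(N-k)(n-k)=N(m+1-k)+\frac12k(k-1)&\text{if }1\le k<p,\\[2pt] \sigma_p+1&\text{if }k\ge p.\end{cases} \tag{2.2}
$$

The upper bound is Theorem 3.1, with zero components appended if $k>p$. The lower bounds in the two cases are Theorems 4.1 and 5.1.

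**Corollary 2.2.** *For real-valued exact separable Lagrangians the least number of multipliers is $Nm$. For fixed $m$ and $k$, the number $d_k$ stays bounded as $N\to\infty$ if and only if $k\ge m+1$. In that case it equals $\frac12m(m+1)+1$ for all $N\ge\max\{m,2\}$.*

For example, with $1000$ blocks and $3$ linking constraints, one, two, three and four levels require respectively $3000$, $2001$, $1003$ and $7$ multipliers.

## 3. Exact recovery by successive minimization

Fix $r>0$ and $1\le k\le p$. Let $\psi(t)=t+(1+t^2)^{1/2}$, an increasing, strictly convex function. For a matrix $Y$, let $I(Y)$ be the set of indices of its nonzero columns.

Denote by $\Delta(l,h)$ the set of nonnegative $l\times h$ matrices of rank $l$ in which, for each $t$, row $t$ has sum $1$ and at least $t-1$ zero entries. This set is semialgebraic, and

$$
\dim\Delta(l,h)\le\sum_{t=1}^l(h-t). \tag{3.1}
$$

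Our maps $\phi_j$ depend only on $z=F_j(x_j)$ and $w$. The set $W$ is a finite disjoint union of pieces of two types.

*Type A.* Here $w$ consists of a set $I\subset\{0,\dots,m\}$ of size $k$, with complement $J$, a matrix $M\in\Delta(k,k)$, and real numbers $s_{ij}$ for $i\in J$, $j=1,\dots,N$. With $e_1$ the first unit vector of $\mathbf R^k$, put

$$
\phi_j(z,w)=Mz_I+\Big[\frac1{4r}\sum_{i\in J}\theta(s_{ij}+2rz_i)^2\Big]e_1 . \tag{3.2}
$$

*Type B.* Here $w$ consists of an integer $l$ with $1\le l<k$, a matrix $Y\in\Delta(l,n)$, and a vector $s\in\mathbf R^n$ which has at least $l$ zero entries and is nonnegative on $I=I(Y)$. With $J$ again the complement of $I$, put

$$
\phi_j(z,w)=\Big(Yz,\ \sum_{i\in I}[s_iz_i+\psi(z_i)]+\frac1{4r}\sum_{i\in J}\theta(s_i+2rz_i)^2,\ 0,\dots,0\Big). \tag{3.3}
$$

Type A treats some resources by common prices and the others block by block, in the spirit of mixed decomposition [14]. For $k=1$ and $I=\{0\}$ it is (1.2). In type B all blocks receive the same instructions.

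**Theorem 3.1.** *The semialgebraic Lagrangian defined by (3.2) and (3.3) has at most $d_k$ multipliers, and each of its components is convex in $x$. Every feasible problem (P), whether strictly feasible or not, is recovered by some $w\in W$.*

We need three lemmas. The first serves to normalize the multipliers.

**Lemma 3.2.** *Let $Y$ be a nonnegative $l\times h$ matrix of rank $l$.*

(i) *To any $s\in\mathbf R^h$ one can add a linear combination of the rows of $Y$ so that the result is nonnegative on $I(Y)$ and has at least $l$ zero entries.*

(ii) *There is a lower triangular matrix $G$ with positive diagonal such that $GY\in\Delta(l,h)$.*

**Proof.** The polyhedron $\{\lambda\in\mathbf R^l:(s+Y^{\mathsf T}\lambda)_i\ge0,\ i\in I(Y)\}$ contains every $\lambda$ with sufficiently large entries. It contains no line, since $Y$ has rank $l$. It therefore has a vertex, where at least $l$ of the inequalities are tight. This proves (i). For (ii), apply (i) to each row and the matrix of the rows preceding it. The resulting row is nonnegative and nonzero, and we divide it by its sum. ∎

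Note that multiplication by such a $G$ preserves the lexicographic order.

Now let (P) be feasible, with optimal value $v$. Define

$$
E_j=F_j(X_j)+\mathbf R^n_+,\qquad E=E_1+\dots+E_N,\qquad \bar z=(v,b).
$$

These sets are closed, convex and bounded below. We have $\bar z\in E\setminus\operatorname{int}E$, and

$$
x\text{ is optimal for (P)}\iff\sum_jF_j(x_j)\le\bar z. \tag{3.4}
$$

Let $E_j(Y)$ and $E(Y)$ be the sets of minimizers of $z\mapsto Yz$ over $E_j$ and $E$. If $Y\ge0$, these sets are nonempty by compactness of the sets $F_j(X_j)$. They are closed and convex, and

$$
E(Y)=E_1(Y)+\dots+E_N(Y). \tag{3.5}
$$

The next lemma is the familiar description of a face by successive supporting hyperplanes [2, 12], with attention paid to signs.

**Lemma 3.3.** *There is a nonnegative $l\times n$ matrix $Y$ of rank $l$, with $1\le l\le n$, such that $\bar z\in\operatorname{ri}E(Y)$.*

**Proof.** Start with the empty matrix, for which $E(Y)=E$. Suppose $\bar z$ belongs to $C=E(Y)$ but not to $\operatorname{ri}C$, as is the case initially. Then some linear function $y\cdot z$, not constant on $C$, attains its minimum over $C$ at $\bar z$ [15, Corollary 11.6.2]. Since $Yz$ is constant on $C$, the vector $y$ is independent of the rows of $Y$.

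If $i\notin I(Y)$, increasing $z_i$ does not lead out of $C$, so $y_i\ge0$. By Lemma 3.2(i) we can thus make $y\ge0$, changing $y\cdot z$ only by a constant on $C$. Append $y$ to $Y$ as a last row. Then $\bar z\in E(Y)$ still holds and the rank has increased, so the process stops within $n$ steps. ∎

For fixed $w$, let $\hat\phi_j(z)$ be the expression (3.2) or (3.3) with the symbol $\theta$ deleted. The passage between $\phi_j$ and $\hat\phi_j$ is the elimination of slack variables used in [16, Section 2].

**Lemma 3.4.** *Suppose $\hat\phi_j$ has a unique minimizer $\bar z_j$ over $E_j$ for each $j$, and that $\sum_j\bar z_j=\bar z$. Then $w$ recovers (P).*

**Proof.** Minimizers $x_j$ of $\phi_j(F_j(\cdot),w)$ exist by compactness. Take any one of them. In $F_j(x_j)$, raise each coordinate $i\in J$ for which the argument of $\theta$ is negative until that argument is zero. These coordinates occur nowhere else in $\phi_j$. We obtain $z'\in E_j$ with $z'\ge F_j(x_j)$ and $\hat\phi_j(z')=\phi_j(F_j(x_j),w)$.

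Choose $\bar x_j\in X_j$ with $F_j(\bar x_j)\le\bar z_j$. Since $\phi_j$ is nondecreasing in $z$ and $\phi_j\le\hat\phi_j$,

$$
\hat\phi_j(z')=\phi_j(F_j(x_j),w)\preceq\phi_j(F_j(\bar x_j),w)\preceq\hat\phi_j(\bar z_j).
$$

Hence $z'=\bar z_j$, and $F_j(x_j)\le\bar z_j$. Summing over $j$ and using (3.4) gives the result. ∎

**Proof of Theorem 3.1.** Each component of $\phi_j$ is convex and nondecreasing in $z$, which gives convexity in $x$.

By (3.1), a piece of type A has dimension at most $\frac12k(k-1)+N(n-k)=\sigma_k+(N-k)(n-k)$. A piece of type B has dimension at most $\sigma_l+n-l=\sigma_{l+1}+1\le\sigma_k+1$. The product $(N-k)(n-k)$ is at least $1$ if $k<p$ and is $0$ if $k=p$. Thus $\dim W\le d_k$.

Take $Y$ and $l$ from Lemma 3.3. We verify the hypothesis of Lemma 3.4 in two cases.

*Case 1: $l\ge k$.* Keep only the first $k$ rows of $Y$. We still have $\bar z\in E(Y)$, so $\bar z=\sum_j\bar z_j$ with $\bar z_j\in E_j(Y)$. Choose a set $I$ of $k$ columns forming a nonsingular matrix $Y_I$. By Lemma 3.2(ii), choose $G$ with $M=GY_I\in\Delta(k,k)$. Replace $Y$ by $GY$, which leaves the sets $E_j(Y)$ unchanged.

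Let $y$ be the first row of $Y$, and take $w$ of type A with $s_{ij}=y_i-2r\bar z_{ij}$. Up to a constant, the first component of $\hat\phi_j(z)$ is

$$
y\cdot z+r\sum_{i\in J}(z_i-\bar z_{ij})^2 .
$$

Its minimizers over $E_j$ are the points $z\in E_j$ which satisfy $y\cdot z=y\cdot\bar z_j$ and agree with $\bar z_j$ on $J$. On this set $\hat\phi_j(z)-Yz$ is constant, so $\hat\phi_j$ is minimized exactly where $Yz=Y\bar z_j$. As $Y_I$ is nonsingular, the only such point is $\bar z_j$.

*Case 2: $l<k$.* By Lemma 3.2(ii) we may assume $Y\in\Delta(l,n)$. Put $I=I(Y)$ and $C_j=E_j(Y)$, and define the strictly convex function

$$
\omega(z)=\sum_{i\in I}\psi(z_i)+r\sum_{i\in J}z_i^2 .
$$

Consider the auxiliary problem

$$
\text{minimize }\sum_j\omega(z_j)\quad\text{over }z_j\in C_j,\quad\text{subject to }\sum_jz_j=\bar z. \tag{3.6}
$$

Its feasible set is nonempty by (3.5), and it is compact because the sets $C_j$ are closed and bounded below. Let $(\bar z_1,\dots,\bar z_N)$ be the solution.

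Since $\bar z\in\operatorname{ri}\sum_jC_j=\sum_j\operatorname{ri}C_j$, problem (3.6) has a Kuhn–Tucker vector $s$ [15, Corollary 6.6.2 and Theorem 28.2]. Each $\bar z_j$ then minimizes $\omega(z)+s\cdot z$ over $C_j$, uniquely by strict convexity. Adding a combination of the rows of $Y$ to $s$ changes this function only by a constant on $C_j$. By Lemma 3.2(i), we may therefore suppose that $w=(l,Y,s)$ is of type B.

The first $l$ components of $\hat\phi_j$ restrict $z$ to $C_j$, and the next is $\omega(z)+s\cdot z$ plus a constant. Thus $\bar z_j$ is the unique minimizer of $\hat\phi_j$ over $E_j$. ∎

The device in Case 2, where a face is specified first and a finite parameter then locates a point in it, also appears in the theory of closures of exponential families [5].

## 4. Lower bounds for a given number of levels

**Theorem 4.1.** *If $k<p$, every exact separable Lagrangian with $k$ levels has at least $\sigma_k+(N-k)(n-k)$ multipliers.*

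The proof uses a convex set with an extreme point that is particularly hard to single out by minimization. For an orthonormal basis $Q=(q_1,\dots,q_n)$, let $D_t$ be the closed unit ball of the subspace orthogonal to $q_1,\dots,q_{t-1}$. Thus $D_1$ is the unit ball of $\mathbf R^n$, and $D_t$ depends only on $q_1,\dots,q_{t-1}$. Put

$$
K_t=q_t+D_t=\{c:\ q_1\cdot c=\dots=q_{t-1}\cdot c=0,\ \ |c|^2\le2\,q_t\cdot c\}, \tag{4.1}
$$

$$
K(Q)=K_1+\dots+K_n .
$$

Each $K_t$ contains $0$ and hence lies in $K(Q)$. Moreover, $0$ is the unique minimizer of $c\mapsto(q_1\cdot c,\dots,q_n\cdot c)$ over each $K_t$, and so also over $K(Q)$.

**Lemma 4.2.** *Let $T\subset\mathbf R^n$ and $\chi:T\to\mathbf R^k$ be definable. Suppose that $\chi(a)\ne\chi(a')$ whenever $a,a'\in T$ are distinct and $a'-a\in K_t$ for some $t$. Then $\dim T\le k$.*

**Proof.** By (D2), it is enough to show that the fibers of $\chi$ are finite. Otherwise some fiber contains a nonconstant $C^1$ arc $\gamma$, defined on an open interval. Let $t$ be the first index for which $q_t\cdot\gamma$ is not constant, and choose $\tau$ with $q_t\cdot\gamma'(\tau)\ne0$. The vector $c=\gamma(\tau+\delta)-\gamma(\tau)$ is orthogonal to $q_1,\dots,q_{t-1}$, and

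$$
|c|^2=O(\delta^2),\qquad q_t\cdot c=\delta\,q_t\cdot\gamma'(\tau)+o(\delta).
$$

For small $\delta$ of the appropriate sign, (4.1) gives $0\ne c\in K_t$. This contradicts the hypothesis. ∎

**Lemma 4.3.** *Let $q_1,\dots,q_h$ be orthonormal, with all entries of $q_1$ positive, and put $Hz=(q_1\cdot z,\dots,q_h\cdot z)$. Take blocks with $X_j\subset\mathbf R^n$, $F_j(x_j)=x_j$ and $X_1=D_1$. Suppose $\bar x_j$ minimizes $H$ over $X_j$ for every $j$, uniquely for all but at most one $j$. Let $b$ consist of the last $m$ coordinates of $\sum_j\bar x_j$. Then (P) is strictly feasible, and $\bar x$ is its only optimal solution.*

**Proof.** Clearly $\bar x$ is feasible. If $x$ is feasible with objective value no larger, then $\sum_j(x_j-\bar x_j)\le0$. On the other hand $q_1\cdot(x_j-\bar x_j)\ge0$ for each $j$. The positivity of $q_1$ forces $\sum_j(x_j-\bar x_j)=0$.

The vectors $H(x_j-\bar x_j)\succeq0$ thus have sum zero, so all of them vanish. Hence $x_j=\bar x_j$ for all but at most one $j$, and then for that $j$ too.

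Finally, $\bar x_1=-q_1$. Let $q'$ consist of the last $m$ coordinates of $q_1$, so that $0<|q'|<1$. Replacing $\bar x_1$ by $(0,-q'/|q'|)\in D_1$ gives a strictly feasible point. ∎

**Proof of Theorem 4.1.** Let $\Omega$ be the set of orthonormal bases $Q$ in which $q_1$ has positive entries. Its dimension is $\sigma_n$. For $Q\in\Omega$ and $a=(a_{k+1},\dots,a_N)\in\mathbf R^{n(N-k)}$, apply Lemma 4.3 with $h=n$ and

$$
\begin{aligned}
X_j&=D_j,&\bar x_j&=-q_j&&\text{for }j\le k,\\
X_j&=a_j+K(Q),&\bar x_j&=a_j&&\text{for }j>k.
\end{aligned}\tag{4.2}
$$

Let $S$ be the set of triples $(Q,a,w)$ such that, for every $j$, the point $\bar x_j$ is the unique minimizer of $\chi_j(x)=\phi_j(x,x,w)$ over $X_j$. By (D1), $S$ is definable. Exactness implies that every pair $(Q,a)$ occurs in some triple, so

$$
\dim S\ge\sigma_n+n(N-k). \tag{4.3}
$$

Let $S'$ be the projection of $S$ on the coordinates $(Q,w)$. The fiber of $S$ over a point of $S'$ is $T_{k+1}\times\dots\times T_N$, where $T_j$ is the set of points $a_j$ which uniquely minimize $\chi_j$ over $a_j+K(Q)$. Lemma 4.2 applies to $T_j$ and $\chi_j$. Consequently

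$$
\dim S\le\dim S'+k(N-k). \tag{4.4}
$$

Next, if $(Q,w)\in S'$, then $w$ determines $q_1,\dots,q_k$. Indeed, $-q_1$ is the minimizer of $\chi_1$ over the fixed set $D_1$. This determines $D_2$, hence the minimizer $-q_2$ of $\chi_2$ over $D_2$, and so on. The remaining vectors of $Q$ form an orthonormal basis of a fixed space of dimension $n-k$, and such bases form a set of dimension $\sigma_n-\sigma_k$. Therefore

$$
\dim S'\le\dim W+\sigma_n-\sigma_k. \tag{4.5}
$$

Combining (4.3), (4.4) and (4.5) yields $\dim W\ge\sigma_k+(N-k)(n-k)$. ∎

In (4.2) the maps $F_j$ never change, so it would not help to let $\phi_j$ depend on their derivatives. The difficulty there lies in the sets $X_j$. For real-valued Lagrangians of the usual kind, it is already present with boxes and differentiable objectives.

Let $U=[-1,1]^m$ and $\mathbf 1=(1,\dots,1)\in\mathbf R^m$. For a continuous convex function $g$ on $U$, let $B(g)$ be the block with

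$$
X=U,\qquad F(x)=\big(g(x)-\mathbf 1\cdot x,\ x\big).
$$

Suppose $a_j\in\operatorname{int}U$ minimizes $g_j$ for each $j$. Then the problem with blocks $B(g_j)$ and $b=\sum_ja_j$ is strictly feasible. Its objective is at least $\sum_jg_j(a_j)-\mathbf 1\cdot b$ on the feasible set, with equality at $(a_1,\dots,a_N)$. Thus

$$
x\text{ is optimal}\iff x_j\text{ minimizes }g_j\text{ for all }j,\ \text{ and }\sum_jx_j=\sum_ja_j. \tag{4.6}
$$

**Theorem 4.4.** *Let $L$ be a real-valued separable Lagrangian in which each $\phi_j(x,z,w)$ is strictly increasing in $z_0$. Suppose that every strictly feasible problem with blocks $B(g_j)$, where the $g_j$ have $1$-Lipschitz gradients, is recovered by some $w$. Then $\dim W\ge Nm$.*

**Proof.** Take for $Q$ the standard basis of $\mathbf R\times\mathbf R^m$, and write $K_2+\dots+K_n=\{0\}\times K'$. For $(\alpha,a)\in\mathbf R\times\operatorname{int}U$, the function

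$$
g^{\alpha,a}(x)=\alpha+\tfrac12\operatorname{dist}(x-a,K')^2
$$

is convex with $1$-Lipschitz gradient. All nonzero vectors of $K'$ are lexicographically positive. By (4.6), the problem with $g_j=g^{\alpha_j,a_j}$ and $b=\sum_ja_j$ has $(a_1,\dots,a_N)$ as its only solution.

Fix $j$ and $w$. Let $T$ be the set of $(\alpha,a)$ such that $a$ is the unique minimizer of the $j$th term of $L(\cdot,w)$ for the block $B(g^{\alpha,a})$. Put $\chi(\alpha,a)=\phi_j(a,(\alpha-\mathbf 1\cdot a,a),w)$.

Suppose $(\alpha,a)$ and $(\alpha',a')$ are distinct points of $T$ with $(\alpha'-\alpha,a'-a)\in K_t$. By (4.1), $\alpha'\ge g^{\alpha,a}(a')$. Therefore

$$
\chi(\alpha',a')\ge\chi\big(g^{\alpha,a}(a'),a'\big)\ge\chi(\alpha,a).
$$

The first inequality is strict if $a'=a$, and the second is strict if $a'\ne a$. Lemma 4.2 gives $\dim T\le1$.

Our family of problems has $Nn$ parameters, and those recovered by any one $w$ form a set of dimension at most $N$. Applying (D2) to the set of pairs consisting of a problem and a multiplier recovering it, we get $Nn\le\dim W+N$. ∎

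## 5. General response rules and continuity

We now allow each block to make any use of its own data. A *response rule* consists of a definable set $W$ and subsets $R_j(B,w)\subset X$, given for every $j$, every block $B=(X,F)$ and every $w\in W$. The rule is *definable* if, for every semialgebraic family of blocks $B^\tau$, the sets $\{(\tau,w,x):x\in R_j(B^\tau,w)\}$ are definable.

We say that $w$ *recovers* (P) if $\prod_jR_j(B_j,w)$ is nonempty and consists of optimal solutions. Exactness is defined as before. By (D1), the blockwise minimizers of any separable Lagrangian form a definable rule.

**Theorem 5.1.** *Every exact definable response rule has $\dim W\ge\sigma_p+1$.*

**Proof.** Following a standard method in the theory of message spaces [13], we exhibit a family of problems no two of which can share a multiplier.

Let $\Theta$ be the set of $\tau=(q_1,\dots,q_{p-1},a)$ such that the $q_t$ are orthonormal, $q_1$ has positive entries, and $a\in D_p$. Then

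$$
\dim\Theta=\sigma_{p-1}+(n-p+1)=\sigma_p+1 .
$$

Apply Lemma 4.3 with $h=p-1$, taking $X_j=D_j$ for $j\le p$ and $X_j=\{0\}$ for $j>p$, and with

$$
\bar x=(-q_1,\dots,-q_{p-1},a,0,\dots,0).
$$

The exceptional index in the lemma is $j=p$, since $H$ vanishes on $D_p$.

Let $S$ be the definable set of pairs $(\tau,w)$ for which $R_j(B_j,w)=\{\bar x_j\}$ for all $j$. By exactness, $S$ projects onto $\Theta$. Its projection into $W$ is one-to-one. Indeed, as in the proof of Theorem 4.1, $w$ determines $q_1,\dots,q_{p-1}$ successively. It then determines $D_p$, and so the response $a$ of block $p$. Now (D2) gives $\dim\Theta\le\dim W$. ∎

This completes the proof of Theorem 2.1. It also shows that the Lagrangian of Theorem 3.1 with $k=p$ is optimal among all definable rules.

The penalty Lagrangian has a further property, connected with the differentiability of its dual in [16, Theorem 3.2]: the resources claimed by a block vary continuously. Say that a rule has *continuous demands* if there are vectors $\rho_j(B,w)\in\mathbf R^m$ such that

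(a) $R_j(B,w)$ is the set of minimizers of $f_0$ over $X$ subject to $(f_1(x),\dots,f_m(x))\le\rho_j(B,w)$;

(b) for each fixed $X$, the vector $\rho_j$ is jointly continuous in $F$ and $w$, the maps $F$ being given the uniform norm.

None of the saving in Theorem 3.1 is compatible with this property.

**Theorem 5.2.** *Among exact definable response rules with continuous demands, the least value of $\dim W$ is $Nm$. It is attained by the minimizers of (1.2).*

**Proof.** Consider first (1.2). A point $x$ minimizes its $j$th term if and only if, for some $u$, the pair $(x,u)$ minimizes

$$
f_0(x)+w_j\cdot u+r|u|^2\quad\text{subject to } x\in X,\ \ (f_1(x),\dots,f_m(x))\le u .
$$

The optimal $u$ is unique by strict convexity. Call it $\rho_j(B,w)$. Then (a) holds, and $u_i=\max\{f_i(x),-w_{ij}/2r\}$ for any minimizer $x$. Along a convergent sequence of pairs $(F,w)$, the $j$th terms of (1.2) converge uniformly on the compact set $X$. Cluster points of their minimizers therefore minimize the limit, and (b) follows from the formula for $u$.

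A strictly feasible (P) has a Kuhn–Tucker vector $\bar y$, and $\bar z\in E(Y)$ for the single row $Y=(1,\bar y)$. The argument of Case 1 in the proof of Theorem 3.1, with $k=1$ and $I=\{0\}$, shows that (1.2) is exact.

For the lower bound, take any exact definable rule with continuous demands. Let $\Gamma$ be the set of pairs $(g,a)$ such that $g$ is convex and $\frac12$-Lipschitz on $U$, and $a\in\frac12U$ minimizes $g$ over $U$. As a closed subset of $C(U)\times\frac12U$, it is a complete metric space. For such $g$, the objective of $B(g)$ is strictly decreasing in every coordinate. Since $a\in\operatorname{int}U$, property (a) gives

$$
R_j(B(g),w)=\{a\}\iff\rho_j(B(g),w)=a. \tag{5.1}
$$

Let $\Gamma_0$ consist of the pairs in which $a$ is the only minimizer of $g$. It is dense in $\Gamma$, as one sees on replacing $g(x)$ by $(1-\epsilon)g(x)+\frac\epsilon2|x-a|$. Its complement is the union, over $\mu=1,2,\dots$, of the closed sets where $g$ has a minimizer at distance at least $1/\mu$ from $a$. Hence $\Gamma_0^N$ is a dense $G_\delta$ in $\Gamma^N$.

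By (D3), write $W=\bigcup_\mu W_\mu$ with each $W_\mu$ compact. Define

$$
A_\mu=\big\{(g_j,a_j)_{j=1}^N\in\Gamma^N:\ \text{some }w\in W_\mu\text{ has }\rho_j(B(g_j),w)=a_j\text{ for all }j\big\}.
$$

These sets are closed by (b). They cover $\Gamma_0^N$, by exactness, (4.6) and (5.1). By Baire's theorem some $A_\mu$ has an interior point $(g_j,a_j)_j$. Choose $\epsilon>0$ so that $A_\mu$ contains every point of $\Gamma^N$ within $\epsilon$ of this one in each component.

Choose a $\frac12$-Lipschitz polyhedral function $\tilde g_j$ with $g_j-\epsilon\le\tilde g_j\le g_j$. A maximum of finitely many affine functions supporting $g_j$ at interior points of $U$ will do. Put

$$
g_j'=\max\{\tilde g_j,\ g_j(a_j)+\epsilon\}.
$$

Then $|g_j'-g_j|\le\epsilon$ on $U$, and $g_j'$ attains its minimum throughout a neighborhood of $a_j$. Consequently $(g_j',a_j')_j\in A_\mu$ for all $a'\in(\frac12U)^N$ sufficiently near $a$.

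The blocks $B(g_j')$ are fixed and semialgebraic. On the set of those $w$ for which all their responses are single points, the responses define a definable map into $\mathbf R^{Nm}$. By (5.1), its image contains all the points $a'$ just described, and so has dimension $Nm$. Thus $\dim W\ge Nm$ by (D2). ∎

**Remarks.** We have treated $b$ as unknown to the blocks. If the formulas are allowed to depend definably on $b$, the numbers in Theorem 2.1 fall by at most $m$, since $b$ can be appended to $w$. In particular, $m+1$ levels are still necessary for a count independent of $N$.

These results concern the existence of recovering multipliers, and we make no claim about the cost of finding them. They do restrict algorithms of any design. Suppose a method solves every strictly feasible (P) exactly by arriving at a parameter $w$ for which the blocks may independently take any minimizers of a real-valued function (2.1). Then $w$ must range over a set of dimension at least $Nm$, however it is computed.
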